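# Fairly Popular Matchings, Intervals, and Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bipartite graph with $n$ vertices and $m$ edges in which each vertex ranks its neighbors strictly. A matching is *fairly popular* if it loses no election against a matching in the support of a popular mixed matching. Kavitha proved that a min-cost fairly popular matching can be found in polynomial time and that the convex hull of these matchings has a compact extended formulation.

We give a short, self-contained proof of this theorem. We represent a fairly popular matching by intervals on the real line whose ends obey difference constraints. The algorithm minimizes cost subject to these constraints and then rounds every variable down. Our formulation has $O(m+n)$ variables and constraints, while the earlier one has $O(mn)$ variables. The proof also shows that the fairly popular matching polytope is the intersection of the matching polytope with an affine subspace.

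## 1 Introduction

Let $G=(A\cup B,E)$ be a *marriage instance*, that is, a bipartite graph in which each vertex orders its neighbors strictly and prefers any neighbor to staying unmatched. We write $V=A\cup B$, $n=|V|$, and $m=|E|$. A matching is *stable* if no two adjacent vertices prefer each other to their assignments. Every marriage instance has such a matching [6].

Two matchings can be compared by letting the vertices vote. Let $\Delta(M,N)$ be the number of vertices that are better off in $M$ minus the number that are better off in $N$. We say that $M$ *defeats* $N$ if $\Delta(M,N)>0$. A matching that is never defeated is *popular*, a notion due to Gärdenfors [8].

Popular matchings are hard to optimize over. Finding one of minimum cost is NP-hard [5], and their convex hull has extension complexity $2^{\Omega(m/\log m)}$ [4]. Kavitha [11,12] found a tractable relaxation, in which a matching need only withstand the opponents that occur in popular lotteries.

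A *mixed matching* is a probability distribution $\Pi=\{(M_1,p_1),\ldots,(M_k,p_k)\}$ on matchings, with all $p_i>0$. Its *support* is $\{M_1,\ldots,M_k\}$. It is *popular* if $\Delta(\Pi,N)=\sum_i p_i\,\Delta(M_i,N)\ge0$ for every matching $N$ [13].

**Definition 1 ([11,12]).** *A matching is* supporting *if it lies in the support of some popular mixed matching. A matching is* fairly popular *if no supporting matching defeats it.*

The *fairly popular matching polytope* is the convex hull of the edge incidence vectors of the fairly popular matchings.

### 1.1 Our main results

We give a new proof of the main theorem of [11,12]. The linear bound on the size of the formulation strengthens the original statement.

**Theorem 1.** *For every marriage instance with rational edge costs, a fairly popular matching of minimum cost can be found in polynomial time. The fairly popular matching polytope has an extended formulation with $O(m+n)$ variables and constraints, and this formulation can be constructed in polynomial time.*

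We also reprove the characterization of supporting matchings on which the original proof rests. Let $E_p$ be the set of edges that some popular mixed matching uses with positive probability. Call a vertex *stable* if stable matchings match it. This does not depend on the choice of stable matching [7].

**Theorem 2 ([11,12]).** *For a matching $M$ in a marriage instance, the following are equivalent.*

1. *$M$ is supporting.*
2. *$\Delta(\Pi,M)=0$ for every popular mixed matching $\Pi$.*
3. *Every edge of $M$ is in $E_p$ and every stable vertex is matched in $M$.*

Our proofs assume only the existence of a stable matching and the following textbook facts [15]:

- Farkas' lemma, and LP duality with complementary slackness;
- the polynomial-time solvability of linear programs;
- the integrality of the bipartite matching polytope.

### 1.2 Our other results

The only inequalities in our formulation say that certain lengths are nonnegative. Hence the auxiliary variables can be eliminated without creating new inequalities.

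**Corollary 1.** *The fairly popular matching polytope of a marriage instance $G$ is the intersection of the matching polytope of $G$ with an affine subspace, whose equations can be found in polynomial time. In particular, it has at most $m+n$ facets.*

### 1.3 Related results

The only earlier proof of Theorem 1 that we know is Kavitha's [11,12]. It has two parts.

The first part establishes Theorem 2. It passes to a doubled instance, applies an integrality theorem of Huang and Kavitha [10], and moves to a further auxiliary instance from [2]. There it uses a structural lemma on stable matchings [9] in a case analysis.

The second part builds two colored multigraphs for each component of $(V,E_p)$, with up to $n$ copies of each edge. It relates their stable matchings to fairly popular matchings. Rothblum's description of the stable matching polytope [14] and Balas' theorem on unions of polytopes [1] then give a formulation with $O(mn)$ variables. The same papers prove a separate NP-completeness result, which we do not revisit.

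Several ingredients of our proof come from earlier work.

- The LP approach to popularity is due to Kavitha, Mestre, and Nasre [13].
- The use of a dual solution that is tight on all of $E_p$ is from [11,12]. So is the observation that its parity is constant on each component, which reappears in Lemma 5 as a congruence modulo 1.
- Lemma 1 is Tucker's theorem on skew-symmetric matrices [17]. The equivalence of statements 1 and 2 in Theorem 2 is a known consequence of it, valid in every symmetric zero-sum game. In social choice terms, the supporting matchings form the *essential set* of Dutta and Laslier [3].
- Teo and Sethuraman [16] decomposed a fractional stable matching by arranging intervals in preference order and cutting them at a common threshold. Huang and Kavitha [10] adapted this method to popular fractional matchings, rearranging the intervals at each vertex according to its dual value. Their argument is the closest precedent for ours. The threshold method has also been applied to kernels in line multigraphs [18].

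### 1.4 Our techniques

Tucker's theorem gives a single popular mixed matching that defeats every matching outside its support. Let $F$ be the set of edges that it uses, where an unmatched vertex is regarded as using a loop. The supporting matchings are exactly the matchings inside $F$. Complementary slackness then characterizes fair popularity by one linear *equation* for each member of $F$.

The main step is to read these equations geometrically. Each vertex divides a unit interval among its edges in preference order, and its dual value determines where this unit interval lies on the line. The equation of an edge says that its two endpoints give it the same interval. The equation of a loop says that its interval is centered at 0.

Centering is not preserved by rounding. However, each component can be translated on its own, so for a matching we can replace centering by the condition that *all loops in a component have the same interval*. Every constraint is then a difference constraint with an integer right-hand side, and rounding preserves it. One linear system thus takes the place of the auxiliary instances, the two parity cases, and the union of polytopes.

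## 2 Supporting Matchings

We begin with notation, and then prove Theorem 2.

**Loops.** Give each vertex $v$ a loop $(v,v)$, which $v$ ranks last, and let $\tilde E$ consist of $E$ and these loops. Let $\delta(v)$ be the set of members of $\tilde E$ at $v$. We write $v\in e$ if $v$ is an endpoint of $e$. A loop has just one endpoint.

From now on a matching includes the loops at its unmatched vertices, and we identify it with its incidence vector in $\mathbb R^{\tilde E}$. The set of *fractional matchings* is
$$\mathcal M=\Big\{x\in\mathbb R^{\tilde E}_{\ge0}:\ \sum_{e\in\delta(v)}x_e=1\ \text{ for all } v\in V\Big\}.$$
Deleting the loop coordinates identifies $\mathcal M$ with the matching polytope of $G$. Since $G$ is bipartite, $\mathcal M$ is the convex hull of the matchings.

**Votes.** For $x\in\mathcal M$ and $e\in\delta(v)$, define
$$\mathsf{vote}_v(e,x)=\sum_{f\in\delta(v):\,f\prec_v e}x_f\;-\sum_{f\in\delta(v):\,f\succ_v e}x_f,\qquad \mathsf{wt}_x(e)=\sum_{v\in e}\mathsf{vote}_v(e,x).$$
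If $M$ is a matching, then $\mathsf{vote}_v(e,M)$ is $1$, $0$, or $-1$ according as $v$ finds $e$ better than, equal to, or worse than its assignment in $M$. Therefore
$$\Delta(y,x)=\sum_{e\in\tilde E}y_e\,\mathsf{wt}_x(e) \tag{1}$$
is a bilinear extension of $\Delta$ to fractional matchings, and $\Delta(x,y)=-\Delta(y,x)$.

Call $x\in\mathcal M$ *popular* if $\Delta(x,N)\ge0$ for all matchings $N$. By bilinearity, a mixed matching is popular exactly when its average $\sum_i p_iM_i$ is popular.

### 2.1 Proof of Theorem 2

We include a proof of Tucker's theorem, since it takes only a few lines.

**Lemma 1 ([17]).** *If $K$ is a real skew-symmetric matrix, then some vector $p\ge0$ satisfies $Kp\ge0$ and $p+Kp\ge\mathbf 1$.*

*Proof.* Otherwise Farkas' lemma gives $y,z\ge0$ with $z\ne0$ and $K^Ty+(I+K^T)z\le0$. Since $K^T=-K$, this says $K(y+z)\ge z$. Hence
$$0=(y+z)^TK(y+z)\ge(y+z)^Tz\ge z^Tz>0,$$
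a contradiction. ∎

Apply Lemma 1 to the matrix $K_{N,M}=\Delta(M,N)$, whose rows and columns are indexed by all matchings. The vector $p$ is nonzero, so we can scale it to a probability distribution $\Pi^*$. The inequality $Kp\ge0$ says that $\Pi^*$ is popular. The inequality $p+Kp\ge\mathbf1$ shows that $\Pi^*$ defeats every matching outside its support.

Let $q\in\mathcal M$ be the average of $\Pi^*$, and put
$$F=\{e\in\tilde E: q_e>0\}.$$

**Lemma 2.** *For a matching $N$, the following are equivalent:*

- *(i) $N$ is supporting;*
- *(ii) $\Delta(x,N)=0$ for every popular $x\in\mathcal M$;*
- *(iii) $\Delta(q,N)=0$;*
- *(iv) $N\subseteq F$.*

*Proof.* (i)⇒(ii). Let $y=\sum_i p_iM_i$ be popular, where all $p_i>0$ and $N$ is one of the $M_i$. If $x$ is popular, then each $\Delta(x,M_i)$ is nonnegative, while $\sum_i p_i\,\Delta(x,M_i)=-\Delta(y,x)\le0$. So each $\Delta(x,M_i)$ is zero.

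(ii)⇒(iii). The point $q$ is popular.

(iii)⇒(iv). Since $\Pi^*$ does not defeat $N$, its support contains $N$.

(iv)⇒(i). For small $\varepsilon>0$, the vector $(q-\varepsilon N)/(1-\varepsilon)$ lies in $\mathcal M$ and is thus a convex combination of matchings. So $q$ is the average of a mixed matching whose support contains $N$. This mixed matching is popular because $q$ is. ∎

Every popular $x$ is a convex combination of supporting matchings, and these lie in $F$. Consequently
$$F=\{e\in\tilde E:\ x_e>0\text{ for some popular }x\in\mathcal M\}. \tag{2}$$
In particular, $F\cap E=E_p$.

*Proof of Theorem 2.* By Lemma 2, it remains to show that the loops in $F$ are those at the unstable vertices. Let $S$ be any stable matching. Stability gives $\mathsf{wt}_S(e)\le0$ for all $e\in\tilde E$. By (1), $S$ is popular, so its loops belong to $F$.

Now let $v$ be matched in $S$, so that $\mathsf{wt}_S(v,v)=-1$. By (1), $S$ defeats every matching that contains $(v,v)$. By Lemma 2, no such matching is supporting, and so $(v,v)\notin F$. ∎

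### 2.2 Computing the set $F$

The distribution $\Pi^*$ is needed only in the analysis. The algorithm finds $F$ from the linear description of popular fractional matchings in [13], which we derive next.

**Lemma 3.** *The set $F$ can be computed in polynomial time.*

*Proof.* A point $x\in\mathcal M$ is popular if and only if $\max_{y\in\mathcal M}\sum_e y_e\,\mathsf{wt}_x(e)\le0$. By LP duality, this holds if and only if some $\alpha\in\mathbb R^V$ satisfies
$$\sum_{v\in V}\alpha_v\le0\qquad\text{and}\qquad\sum_{v\in e}\alpha_v\ge\mathsf{wt}_x(e)\quad\text{for all }e\in\tilde E.$$
These constraints, together with $x\in\mathcal M$, are linear in $(x,\alpha)$. For each $e\in\tilde E$, maximize $x_e$ subject to them. By (2), $e\in F$ exactly when the maximum is positive. ∎

## 3 The Polytope of Fairly Popular Matchings

We prove Theorem 1 in three steps. Section 3.1 expresses fair popularity by equations, Section 3.2 turns these equations into difference constraints, and Section 3.3 rounds their solutions.

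### 3.1 Witnesses

A *witness* for a matching $M\subseteq F$ is a vector $\alpha\in\mathbb R^V$ such that
$$\sum_{v\in e}\alpha_v=\mathsf{wt}_M(e)\qquad\text{for all }e\in F. \tag{3}$$

**Lemma 4.** *A matching $M$ is fairly popular if and only if $M\subseteq F$ and $M$ has a witness.*

*Proof.* Let $\alpha$ be a witness for $M\subseteq F$. By (1) and (3), $\Delta(N,M)=\sum_v\alpha_v$ for every matching $N\subseteq F$. Taking $N=M$ shows that this sum is zero. By Lemma 2, no supporting matching defeats $M$.

Conversely, let $M$ be fairly popular. Consider the linear program
$$\text{maximize }\sum_{e\in F}\mathsf{wt}_M(e)\,y_e\qquad\text{subject to }y\in\mathcal M\text{ and }y_e=0\text{ for all }e\notin F.$$
Each feasible $y$ is a convex combination of matchings inside $F$. These are supporting, so the objective value $\Delta(y,M)$ is at most $0$. The point $q$ is feasible, and $\Delta(q,M)\ge0$ because $q$ is popular. Hence $q$ is optimal and $\Delta(q,M)=0$. Lemma 2 now gives $M\subseteq F$.

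The dual constraints are $\sum_{v\in e}\alpha_v\ge\mathsf{wt}_M(e)$ for $e\in F$. Since $q_e>0$ for all $e\in F$, complementary slackness makes all of them tight at any optimal dual solution. That solution is a witness. ∎

### 3.2 Layouts

The *list* of a vertex $v$ is the set $F\cap\delta(v)$, ordered from best to worst if $v\in A$ and from worst to best if $v\in B$. No list is empty, since $q\in\mathcal M$. By a *component* we mean a connected component of the graph $(V,F)$.

**Definition 2.** *A* layout *is a pair $(\ell,r)\in\mathbb R^F\times\mathbb R^F$ that satisfies*
$$\ell_e\le r_e\qquad\text{for all }e\in F, \tag{4}$$
$$r_{e_i}=\ell_{e_{i+1}}\ \ (1\le i<d),\qquad r_{e_d}=\ell_{e_1}+1\qquad\text{for the list }e_1,\ldots,e_d\text{ of each vertex}, \tag{5}$$
$$\ell_e=\ell_f,\quad r_e=r_f\qquad\text{for all loops }e,f\in F\text{ in the same component}. \tag{6}$$
*Its* length vector *is the vector $x\in\mathbb R^{\tilde E}$ with $x_e=r_e-\ell_e$ for $e\in F$ and $x_e=0$ for $e\notin F$.*

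Thus each $e\in F$ receives an interval $[\ell_e,r_e]$, which may be a single point. At each vertex these intervals follow one another from left to right in list order and fill an interval of length 1. In particular, the length vector lies in $\mathcal M$.

**Lemma 5.** *A matching is fairly popular if and only if it is the length vector of a layout.*

*Proof.* By Lemma 4 and Definition 2, either condition implies that the matching lies in $F$. So fix a matching $M\subseteq F$.

For any $\alpha\in\mathbb R^V$, we define the *drawing* of $(M,\alpha)$ as follows. Put $c_a=\alpha_a/2$ for $a\in A$ and $c_b=-\alpha_b/2$ for $b\in B$. Each vertex $v$ divides $[c_v-\frac12,c_v+\frac12]$ into consecutive intervals, one for each member $e$ of its list, in list order. The interval of $e$ has length $1$ if $e\in M$ and length $0$ otherwise. Let $\mu_v(e)$ be its midpoint.

Within the unit interval of $v$, the length to the right of the interval of $e$ minus the length to its left is $2(c_v-\mu_v(e))$. Vertices of $A$ have their worse edges on the right, and vertices of $B$ have them on the left. Therefore
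$$\mathsf{vote}_a(e,M)=\alpha_a-2\mu_a(e)\quad(a\in A),\qquad\mathsf{vote}_b(e,M)=\alpha_b+2\mu_b(e)\quad(b\in B).$$
So equation (3) says $\mu_a(e)=\mu_b(e)$ for an edge $e=(a,b)$, and it says $\mu_v(e)=0$ for a loop $e=(v,v)$. We have shown:

> (∗) The vector $\alpha$ is a witness for $M$ if and only if, in the drawing of $(M,\alpha)$, the two endpoints of each edge of $F\cap E$ give it the same interval and each loop of $F$ has midpoint $0$.

*(The ⇒ direction.)* Suppose $M$ is fairly popular, and let $\alpha$ be a witness given by Lemma 4. By (∗), the drawing assigns one interval to each $e\in F$. These intervals satisfy (4) and (5) and have length vector $M$.

All lengths are integers, so the ends of all intervals at a vertex are congruent modulo 1. Adjacent vertices share an interval, so the same holds throughout a component. By (∗), the interval of a loop is either $[0,0]$ or $[-\frac12,\frac12]$. These two intervals cannot both occur in one component, which proves (6).

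*(The ⇐ direction.)* Suppose $M$ is the length vector of a layout. Translating all intervals of a component by the same amount preserves (4)–(6) and all lengths. By (6), we may therefore assume that every loop has midpoint $0$.

Choose $\alpha$ so that $c_v$ is the center of the unit interval of $v$ in this layout, for every $v$. The layout is then the drawing of $(M,\alpha)$. By (∗), $\alpha$ is a witness, and $M$ is fairly popular by Lemma 4. ∎

### 3.3 Proof of Theorem 1

The last step is threshold rounding in the manner of [16]. Given a layout $(\ell,r)$ and $\theta\in[0,1)$, define $M_\theta\in\mathbb Z^{\tilde E}$ by
$$(M_\theta)_e=\lfloor r_e+\theta\rfloor-\lfloor\ell_e+\theta\rfloor\quad(e\in F),\qquad(M_\theta)_e=0\quad(e\notin F).$$

**Lemma 6.** *Each $M_\theta$ is a fairly popular matching. The length vector $x$ of the layout is a convex combination of these matchings in which $M_0$ has a positive coefficient.*

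*Proof.* The map $t\mapsto\lfloor t+\theta\rfloor$ is nondecreasing and commutes with adding $1$. Applying it to every coordinate of $(\ell,r)$ therefore preserves (4)–(6). The new layout has length vector $M_\theta$. This is an integral point of $\mathcal M$, hence a matching, and it is fairly popular by Lemma 5.

For every real $t$ we have $\int_0^1\lfloor t+\theta\rfloor\,d\theta=t$. Thus $x=\int_0^1M_\theta\,d\theta$. Finally, $M_\theta$ is a step function of $\theta$, and it equals $M_0$ for all sufficiently small $\theta\ge0$. ∎

*Proof of Theorem 1.* The length vectors of layouts form a convex set. By Lemma 5, this set contains every fairly popular matching. By Lemma 6, it is contained in their convex hull. So (4)–(6), together with the map to the length vector, is an extended formulation of the fairly popular matching polytope.

There are $2|F|\le2(m+n)$ variables, at most $m+n$ inequalities in (4), and at most $2m+n$ equations in (5). In (6) it suffices to compare each loop with one fixed loop of its component, which takes at most $2n$ equations. By Lemma 3, the system can be written down in polynomial time.

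The algorithm is as follows, with loops given cost $0$.

1. Compute $F$.
2. Find a layout $(\ell,r)$ that minimizes $\sum_{e\in F}\mathsf{cost}(e)\,(r_e-\ell_e)$.
3. Return $M_0=\{e\in F:\lfloor r_e\rfloor>\lfloor\ell_e\rfloor\}$.

The linear program in step 2 is feasible because a stable matching is popular, and hence fairly popular. Its value is bounded because all lengths lie in $[0,1]$. So an optimal layout can be found in polynomial time.

By Lemma 5, no fairly popular matching costs less than the optimal value. By Lemma 6, the optimal value is a weighted average of costs of fairly popular matchings, in which $M_0$ has positive weight. Hence $M_0$ is a fairly popular matching of minimum cost. ∎

*Proof of Corollary 1.* Let $\mathcal A$ be the set of length vectors of all real solutions to (5) and (6), with (4) omitted. This is an affine subspace, and Gaussian elimination finds its equations in polynomial time. Constraint (4) says exactly that the length vector is nonnegative. By the proof of Theorem 1, the convex hull of the fairly popular matchings is therefore $\mathcal A\cap\mathbb R^{\tilde E}_{\ge0}$.

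Every point of $\mathcal A$ satisfies the degree equations of $\mathcal M$. So this intersection equals $\mathcal A\cap\mathcal M$, and on $\mathcal A$ the loop coordinates are affine functions of the other coordinates. Eliminating them gives the statement in $\mathbb R^E$. The bound on facets follows because the matching polytope of $G$ is described by $m+n$ inequalities. ∎

## 4 Conclusions

We showed that fairly popular matchings are the matchings that arise as length vectors of a system of difference constraints. This gives a direct proof of Kavitha's theorem, a formulation of linear size, and a description of the polytope in its original space. Our algorithm calls a general LP solver, and we have not tried to optimize its running time.

The proof also indicates why the relaxation helps. A popular matching must satisfy dual constraints for the edges outside $F$ as well. Those edges can join different components, which can then no longer be translated independently as in Lemma 5.
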